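\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}

\title[Lower bounds for freezing Bessel processes]{Lower bounds for the pathwise Gaussian approximation of multivariate Bessel processes in the freezing regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voit and Woerner approximated multivariate Bessel processes with large multiplicity $k$ by Gaussian processes with error $O(1/\sqrt k)$, for a fixed number $N$ of particles and a fixed time interval $[0,T]$. We study how far this can be improved. Consider the Ornstein-Uhlenbeck version of type $A_{N-1}$, started at the scaled zeros of the Hermite polynomial. We show that the best Gaussian approximation of the top particle, seen from the center of gravity, has an expected uniform error of the exact order
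$$\min\bigl\{N^{-1/6}k^{-1/2}L,\ (Nk)^{-1/6}L^{2/3},\ L^{1/2}\bigr\},\qquad L=\ln(N^{1/3}T),$$
for all $N\ge2$, $k\ge1$, and $L$ above an absolute constant. The lower bound covers all Gaussian processes and all couplings, and the process of Voit and Woerner attains it. For $k\to\infty$, this particle can be approximated on a fixed time interval, on the scale of its fluctuations, if and only if $k/(\ln N)^2\to\infty$. If in addition $L\ge N^2$, the error of the whole configuration has the same order. For an arbitrary fixed root system and interior starting point, the functional central limit theorem for the Ornstein-Uhlenbeck version extends to $[0,T]$ if and only if $\ln T=o(\sqrt k)$.
\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes are diffusions on Weyl chambers which model $N$ particles with a repulsion of Calogero-Moser-Sutherland type; see \cite{CGY, RV}. To fix the notation, take a reduced root system in $\mathbb R^N$ with positive roots $\mathcal R_+$, write $y_\alpha:=\la\alpha,y\ra$, and let
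$$C_N:=\{y\in\mathbb R^N:\ y_\alpha\ge0\ \text{ for all }\alpha\in\mathcal R_+\},\qquad
H(y):=\sum_{\alpha\in\mathcal R_+}m_\alpha\frac{\alpha}{y_\alpha}$$
with weights $m_\alpha\ge1$ which are invariant under the reflection group. For $k\ge1$ and $x$ in the interior of $C_N$, the Bessel process with multiplicities $km_\alpha$ is the unique strong solution of
\begin{equation}\label{SDE-X}
dX_{s,k}=d\tilde B_s+kH(X_{s,k})\,ds,\qquad X_{0,k}=\sqrt k\cdot x,
\end{equation}
with an $N$-dimensional Brownian motion $\tilde B$. It a.s.~never meets the boundary \cite{CGY}. For $A_{N-1}$ we have $\mathcal R_+=\{e_i-e_j:\ i<j\}$ and $m_\alpha=1$, and (\ref{SDE-X}) is Dyson's Brownian motion with $\beta=2k$. The case $B_N$ with multiplicities $(\nu\beta,\beta)$, $\nu>0$, is obtained with $k=\min(1,\nu)\beta$.

On long time intervals one should remove the diffusive growth of $X$. We thus put $Y_{t,k}:=e^{-t}X_{(e^{2t}-1)/2,k}$. This Ornstein-Uhlenbeck version satisfies
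\begin{equation}\label{SDE-Y}
dY_{t,k}=dB_t+\bigl(kH(Y_{t,k})-Y_{t,k}\bigr)dt,\qquad Y_{0,k}=\sqrt k\cdot x,
\end{equation}
with another Brownian motion $B$. With the unit matrix $I$, we set
$$V(y):=\frac{\|y\|^2}2-\sum_{\alpha\in\mathcal R_+} m_\alpha\ln y_\alpha,\qquad b(y):=-\nabla V(y)=H(y)-y,$$
$$S(y):=\nabla^2V(y)=I+\sum_{\alpha\in\mathcal R_+} m_\alpha\frac{\alpha\alpha^t}{y_\alpha^2}.$$
The frozen path $\varphi$, the Gaussian process $W$, and the error $R$ are defined by $\varphi_0=x$, $W_0=0$, and
\begin{equation}\label{def-R}
\dot\varphi_t=b(\varphi_t),\qquad dW_t=dB_t-S(\varphi_t)W_t\,dt,\qquad R_{t,k}:=Y_{t,k}-\sqrt k\,\varphi_t-W_t .
\end{equation}
Building on the strong laws in \cite{AV1}, Voit and Woerner \cite{VW} proved for the root systems $A_{N-1}$, $B_N$, $D_N$ that
\begin{equation}\label{VW}
\sup_{t\le T}\|R_{t,k}\|=O(1/\sqrt k)\quad\text{a.s.~for }k\to\infty,
\end{equation}
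where $N$, $T$, and $x$ are fixed. We ask whether another Gaussian process, or another coupling, can beat this rate, and how fast $N$ and $T$ may grow with $k$.

We recall what is known around these questions. Freezing limits at a fixed time and for fixed $N$ are treated in \cite{AKM, AV2, DE2, V}, and limits of processes for fixed $N$ more recently in \cite{NTW}. In \cite{AHV, GK}, first $k$ and then $N$ tends to infinity. There the top particle of type A fluctuates on the scale $N^{-1/6}$, and its natural time scale is $N^{-1/3}$. For density-dependent Markov chains of size $K$ in a fixed dimension near a stable equilibrium, Prodhomme \cite{P} constructed a coupling which keeps the functional central limit theorem valid up to times $\exp(o(\sqrt K))$. For fixed $\beta$, the extreme values of edge eigenvalues obey laws of the fractional logarithm; see \cite{PZ, BB, BX}. Tail bounds at a fixed time which are uniform in $N$ and $\beta$ are due to Ledoux and Rider \cite{LR}. We know of no published lower bound for the pathwise error in (\ref{VW}), and of no published estimate of it which is sharp jointly in $N$, $k$, and $T$.

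Our main result, Theorem \ref{main-A}, concerns $A_{N-1}$ where $x$ consists of the zeros of the Hermite polynomial $H_N$. The center of gravity $\overline Y_{t,k}$ is exactly Gaussian, and we subtract it. Put
\begin{equation}\label{Theta}
\Theta(L):=\min\Bigl\{\frac{L}{N^{1/6}k^{1/2}},\ \frac{L^{2/3}}{(Nk)^{1/6}},\ L^{1/2}\Bigr\}.
\end{equation}
The three terms are the smallest for $L\le k$, $k\le L\le kN$, and $L\ge kN$ respectively. We find absolute constants $c,C,L_0>0$ such that for $N\ge2$, $k\ge1$, and $L:=\ln(N^{1/3}T)\ge L_0$,
\begin{equation}\label{main-intro}
c\,\Theta(L)\le\inf_G\ \E\sup_{t\le T}\bigl|Y^1_{t,k}-\overline Y_{t,k}-G_t\bigr|\le\E\sup_{t\le T}|R^1_{t,k}|\le C\,\Theta(L).
\end{equation}
Here and below, $\inf_G$ runs over all continuous Gaussian processes $G$ and all couplings of $G$ with $Y$. The mean and covariance of $G$ may depend on $N,k,T$, and $G$ need not be adapted. Thus the construction (\ref{def-R}) is optimal for the top particle up to an absolute constant.

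For $k\to\infty$ and $T$ bounded away from $0$, an error $o(N^{-1/6})$ is possible, even in probability, if and only if
$$\ln(NT)=o(\sqrt k).$$
On a fixed time interval this requires $k/(\ln N)^2\to\infty$, whereas at a single time $k\to\infty$ suffices. The lower bound in (\ref{main-intro}) applies a fortiori to the whole vector in the Euclidean norm. For the whole vector we prove the matching upper bound under the additional assumption $L\ge N^2$. For any fixed root system and fixed interior point $x$, the optimal error of the whole vector has the order $\min\{k^{-1/2}\ln T,\sqrt{\ln T}\}$ for all $k\ge1$ and all large $T$.

The proofs rest on the observation that, for $v\in C_N$, the error $\la v,R_{t,k}\ra$ is a nonnegative convex function of the Brownian path. This resembles the convexity of the largest eigenvalue of a matrix, and it differs from the log-concavity of the path law used by Wu \cite{W}. Convexity controls events of probability $e^{-\ell}$ at multiplicity $k$ by the mean error at multiplicity $k/\ell$. It also shows that the highest peak of the path exceeds its deepest trough by an amount which no Gaussian process can reproduce. The use of extreme values as an obstruction to strong approximation goes back to B\'artfai \cite{Ba}.

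The plan of the paper is the following. Section 2 contains the convexity and its consequences for general root systems. In Section 3 we prove (\ref{main-intro}), and Section 4 deals with the whole configuration in the case A. In Section 5 we treat arbitrary root systems and starting points in a fixed dimension.

\section{General root systems}

We fix $x$ in the interior of $C_N$ and $v\in C_N$. All sums over $\alpha$ run over $\mathcal R_+$, and $\|\cdot\|_q$ denotes the norm of $L^q(\PP)$. The first lemma is a linearized form of the monotonicity of gaps, which for type A appears e.g.~in \cite{T}.

\begin{lemma}\label{chamber}
Let $(y_s)_{s\in[0,t]}$ be a continuous path in the interior of $C_N$, and let $p$ solve
\begin{equation}\label{adjoint}
\dot p_s=S(y_s)p_s\quad(0\le s\le t),\qquad p_t=v.
\end{equation}
Then $p_s\in C_N$ and $\|p_s\|\le e^{-(t-s)}\|v\|$ for $s\in[0,t]$.
\end{lemma}

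\begin{proof}
The norm bound follows from $S\ge I$. Let $\gamma$ be a simple root, let $y$ be an interior point, and let $q\in C_N$ with $q_\gamma=0$. The reflection $\alpha\mapsto\alpha'$ in $\gamma$ permutes $\mathcal R_+\setminus\{\gamma\}$, preserves $m_\alpha$ and $q_\alpha$, and changes the sign of $\la\alpha,\gamma\ra$. For $\alpha\ne\gamma$ with $\la\alpha,\gamma\ra>0$ we have $0<y_{\alpha'}<y_\alpha$. Hence
$$-\la\gamma,S(y)q\ra=\sum_{\alpha\ne\gamma,\ \la\alpha,\gamma\ra>0}m_\alpha\la\alpha,\gamma\ra\,q_\alpha\Bigl(\frac1{y_{\alpha'}^2}-\frac1{y_\alpha^2}\Bigr)\ge0.$$
Thus the functions $s\mapsto\la\gamma,p_{t-s}\ra$, $\gamma$ simple, solve a closed linear system whose matrix has nonnegative off-diagonal entries. Such systems preserve nonnegativity.
\end{proof}

Let $\mathcal D_t$ be the set of all $\omega\in C([0,t],\mathbb R^N)$ for which
$$y_s=\omega_s+\int_0^sb(y_u)\,du\qquad(0\le s\le t)$$
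has a solution in the interior of $C_N$. This solution $y(\omega)$ is unique. The constant path $x$ gives $\varphi$, and a.s.~$x+B/\sqrt k\in\mathcal D_t$ with $y_t(x+B/\sqrt k)=Y_{t,k}/\sqrt k$.

A Cameron-Martin path is an absolutely continuous $h$ with $h_0=0$ and $|h|^2:=\int\|\dot h_s\|^2ds<\infty$. For $y=y(x+h)$ we have $\dot h=\dot y+\nabla V(y)$ and thus
\begin{equation}\label{energy}
\int_0^s\bigl(\|\dot y_u\|^2+\|b(y_u)\|^2\bigr)du+2\bigl(V(y_s)-V(x)\bigr)\le|h|^2.
\end{equation}
The sublevel sets of $V$ are compact subsets of the open chamber, so $x+h\in\mathcal D_t$.

For interior points $y,y'$ we have $b(y')-b(y)=-S(y)(y'-y)+F(y,y')$ with
\begin{equation}\label{def-F}
F(y,y'):=\sum_\alpha m_\alpha\frac{(y'_\alpha-y_\alpha)^2}{y_\alpha^2\,y'_\alpha}\,\alpha .
\end{equation}
For $\omega\in\mathcal D_t$ let $p$ solve (\ref{adjoint}) along $y(\omega)$, and define the continuous linear functional
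$$\Lambda_\omega(\eta):=\la v,\eta_t\ra-\int_0^t\la\dot p_s,\eta_s\ra ds=\la p_0,\eta_0\ra+\int_0^t\la p_s,d\eta_s\ra .$$

\begin{theorem}\label{convex}
For $\omega,\omega'\in\mathcal D_t$ with solutions $y,y'$,
\begin{equation}\label{support}
\la v,y'_t-y_t\ra-\Lambda_\omega(\omega'-\omega)=\int_0^t\la p_s,F(y_s,y'_s)\ra\,ds\ \ge\ 0.
\end{equation}
In particular, a.s.~$\la q,R_{t,k}\ra\ge0$ for all $q\in C_N$ and $t\ge0$.
\end{theorem}

\begin{proof}
Put $\eta:=\omega'-\omega$ and $D:=y'-y-\eta$. Then $D_0=0$ and $\dot D=-S(y)(D+\eta)+F(y,y')$. Hence $\frac d{ds}\la p,D\ra=-\la\dot p,\eta\ra+\la p,F(y,y')\ra$, and integration gives the identity. The integrand is nonnegative by Lemma \ref{chamber} and (\ref{def-F}). For the last claim take $v=q$, $\omega\equiv x$, and $\omega'=x+B/\sqrt k$, and note that $\Lambda_x(B)=\la v,W_t\ra$.
\end{proof}

Let $p_{s,t}$ be the solution of (\ref{adjoint}) along $\varphi$. For continuous $\eta$ with $\eta_0=0$ we put $w_t(\eta):=\int_0^t\la p_{s,t},d\eta_s\ra$ and
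$$\rho_t(\eta):=\sup_{\omega\in\mathcal D_t}\Bigl(\la v,y_t(\omega)-\varphi_t\ra+\Lambda_\omega(x+\eta-\omega)\Bigr)-w_t(\eta)\in[0,\infty].$$
This function is convex and lower semicontinuous. By Lemma \ref{chamber}, it satisfies $\rho_t(\eta+h)\le\rho_t(\eta)+\sqrt2\,\|v\|\,|h|$. If $x+\eta\in\mathcal D_t$, then by (\ref{support}) the supremum is attained at $\omega=x+\eta$, and
\begin{equation}\label{rho}
\rho_t(\eta)=\la v,y_t(x+\eta)-\varphi_t\ra-w_t(\eta)=\int_0^t\la p_{s,t},F(\varphi_s,y_s(x+\eta))\ra\,ds.
\end{equation}
We shall work with the real processes
$$w_t:=\la v,W_t\ra=w_t(B),\qquad r_t:=\la v,R_{t,k}\ra=\sqrt k\,\rho_t(B/\sqrt k)\ge0,$$
$$u_t:=w_t+r_t=\la v,Y_{t,k}-\sqrt k\,\varphi_t\ra .$$

Let $\Phi$ be the standard normal distribution function and $\mathbb B:=\{h:|h|\le1\}$. Borell's inequality \cite{Bo} states that $\PP(B\in\mathcal K)\ge\Phi(a)$ implies $\PP(B\in\mathcal K+s\mathbb B)\ge\Phi(a+s)$ for closed sets $\mathcal K$ and $s\ge0$. The dilation bound for convex sets in the next proof is due to Landau and Shepp \cite{LS}.

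\begin{lemma}\label{tails}
Let $t,A>0$, and assume that $\E r_t\le A/\sqrt k$ for all $k\ge1$. Then for all $k\ge1$,
\begin{align}
\PP\bigl(r_t>4A\ell/\sqrt k\bigr)&\le e^{-\ell/5}\qquad(1\le\ell\le k),\label{tail1}\\
\PP\bigl(r_t>2A+2\|v\|\sqrt\ell\bigr)&\le e^{-\ell}\qquad\quad(\ell\ge1).\label{tail2}
\end{align}
\end{lemma}

\begin{proof}
Put $k':=k/\ell\ge1$. The set $\mathcal K:=\{\eta:\rho_t(\eta/\sqrt{k'})\le4A/k'\}$ is closed and convex. The assumption for $k'$ and Markov's inequality give $\PP(B\in\mathcal K)\ge3/4>\Phi(2/3)$. Every closed half-space of probability at least $\Phi(2/3)$ contains $\frac23\mathbb B$, and thus $\frac23\mathbb B\subset\mathcal K$. By convexity, $\sqrt\ell\,\mathcal K\supset\mathcal K+\frac23(\sqrt\ell-1)\mathbb B$. Hence
$$\PP\bigl(r_t>4A\ell/\sqrt k\bigr)=\PP(B\notin\sqrt\ell\,\mathcal K)\le1-\Phi(2\sqrt\ell/3)\le e^{-\ell/5}.$$
For (\ref{tail2}) we apply Borell's inequality with $a=0$ and $s=\sqrt{2\ell}$ to the set $\{\eta:\sqrt k\rho_t(\eta/\sqrt k)\le2A\}$, and use the Lipschitz bound for $\rho_t$.
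\end{proof}

We now turn to lower bounds for
$$\Delta:=\inf_G\ \E\sup_{t\le T}|\la v,Y_{t,k}\ra-G_t|=\inf_G\ \E\sup_{t\le T}|u_t-G_t|.$$
They use the following conditions on a scale $\sigma>0$, a constant $K\ge1$, and a function $c_*:\,]0,1]\to\,]0,\infty[$. The conditions are required for all $0\le s\le t$.
\begin{enumerate}
\item[(C1)] If $t-s\le\sigma^2/K$, then $p_{s,t}-v/2\in C_N$.
\item[(C2)] $\Var w_t\le K\sigma^2$. If $t-s\ge\sigma^2$, then $\Var(w_t-w_s)\ge\sigma^2/K$.
\item[(C3)] $\|r_t\|_q\le K\sigma q/\sqrt k$ for $q\ge1$.
\item[(C4)] If $a\in\,]0,1]$, $|h|\le\epsilon\le1/a$, and $w_t(h)\ge a\sigma\epsilon$, then $\rho_t(h)\ge c_*(a)\sigma\epsilon^2$.
\end{enumerate}

\begin{theorem}\label{general}
Assume (C1)--(C4), and let $L:=\ln(T/\sigma^2)\ge2$. Then the following holds with constants $c,C,L_0>0$ which depend only on $K$, $c_*$, and, in (3), on $M$.
\begin{enumerate}
\item[\rm(1)] $\|\sup_{t\le T}r_t\|_2\le C\sup_{t\ge0}\|r_t\|_L$.
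\item[\rm(2)] For all $t_1,\ldots,t_n\in[0,T]$,
$$4\Delta\ge\E\max_ju_{t_j}+\E\min_ju_{t_j}-2K\sigma/\sqrt k.$$
\item[\rm(3)] Let $M\ge1$. If $L_0\le L\le Mk$, then $\Delta\ge c\sigma L/\sqrt k$.
\item[\rm(4)] If $v$ is a nonnegative linear combination of positive roots, then
$$4\Delta\ge c\sigma\sqrt L-\sqrt k\,\sup_{t\ge0}\la v,\varphi_t\ra-2K\sigma.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We have $\dot R_{s,k}=-S(\varphi_s)R_{s,k}+\sqrt kF(\varphi_s,Y_{s,k}/\sqrt k)$, so that $s\mapsto\la p_{s,t},R_{s,k}\ra$ is nondecreasing. By (C1) and Theorem \ref{convex}, $r_t\ge\la p_{s,t},R_{s,k}\ra\ge r_s/2$ for $0\le t-s\le\sigma^2/K$. Hence $\sup_{t\le T}r_t$ is at most twice the maximum of $r$ over at most $2Ke^L$ fixed times. The $L$-th norm of this maximum is at most $(2Ke^L)^{1/L}\sup_t\|r_t\|_L$.

(2) Let $G$ be Gaussian with $\delta:=\E\sup_{t\le T}|u_t-G_t|<\infty$, and let $G^0_t:=G_t-\E G_t$. By (C3), $\E G_t\le K\sigma/\sqrt k+\delta$. Thus, for $t\le T$,
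$$u_t\le G_t^0+K\sigma/\sqrt k+\delta+\sup_{s\le T}|u_s-G_s|.$$
As $G^0$ is symmetric, $\E\max_jG^0_{t_j}+\E\min_jG^0_{t_j}=0$, and (2) follows.

(3) Take $t_j:=j\sigma^2$ for $j=1,\ldots,n:=\lfloor e^L\rfloor$. Sudakov's inequality \cite{LT} says that $n$ centered, jointly Gaussian variables with mutual $L^2$-distances at least $d$ have an expected maximum of at least $c\,d\sqrt{\ln n}$. So (C2) gives some $c_1=c_1(K)>0$ with
\begin{equation}\label{sudakov}
\E w^*\ge4c_1\sigma\sqrt L\qquad\text{for}\quad w^*:=\max_jw_{t_j}.
\end{equation}
Let $t^*$ be the a.s.~unique $t_j$ at which $w^*$ is attained. For each $j$ with $P_j:=\PP(t^*=t_j)>0$ consider the deterministic path $h_j:=\E(B\,|\,t^*=t_j)$ on $[0,T]$. For deterministic $g\in L^2([0,T],\mathbb R^N)$, Jensen's inequality gives
$$\exp\E\Bigl(\int\la g_s,dB_s\ra\,\Big|\,t^*=t_j\Bigr)\le\frac1{P_j}\exp\Bigl(\frac12\int\|g_s\|^2ds\Bigr).$$
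Thus $h_j$ is a Cameron-Martin path with $|h_j|^2\le2\ln(1/P_j)$. Consequently,
$$\sum_jP_j|h_j|^2\le2L,\qquad\sum_jP_j\,w_{t_j}(h_j)=\E w^*\ge4c_1\sigma\sqrt L,\qquad w_{t_j}(h_j)\le\sqrt K\sigma|h_j|,$$
where the last bound comes from (C2). Put $D:=2\sqrt K/c_1$. The indices with $|h_j|>D\sqrt L$ contribute at most $c_1\sigma\sqrt L$ to the second sum, and so do those with $w_{t_j}(h_j)<c_1\sigma\sqrt L$. The remaining indices therefore have total probability at least $2c_1/(\sqrt KD)$. For each of them we apply (C4) to $h_j/\sqrt k$ with $\epsilon=D\sqrt{L/k}$ and $a=\min\{1,c_1/D,1/(D\sqrt M)\}$. As $\rho_{t_j}$ is a supremum of continuous affine functions,
$$\E(r_{t_j}\,|\,t^*=t_j)\ge\sqrt k\,\rho_{t_j}(h_j/\sqrt k)\ge c_*(a)D^2\sigma L/\sqrt k.$$
Since $r\ge0$, we obtain
\begin{equation}\label{peak}
\E r_{t^*}\ge c\sigma L/\sqrt k\qquad(2\le L\le Mk).
\end{equation}
Finally, $\max_ju_{t_j}\ge w^*+r_{t^*}$ and $\E\min_ju_{t_j}\ge\E\min_jw_{t_j}=-\E w^*$. So (2) gives $4\Delta\ge(cL-2K)\sigma/\sqrt k$, which proves (3).

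(4) Here $\la v,Y_{t,k}\ra\ge0$, i.e., $u_t\ge-\sqrt k\la v,\varphi_t\ra$. Now use (2), $u\ge w$, and (\ref{sudakov}).
\end{proof}

The obstruction also persists for convergence in probability.

\begin{lemma}\label{in-prob}
Consider a sequence of settings as above which satisfy (C1)--(C4) with the same $K$ and $c_*$, and for which $k\to\infty$. If there are Gaussian processes $G$ with $\sigma^{-1}\sup_{t\le T}|u_t-G_t|\to0$ in probability, then $\limsup\,\ln(T/\sigma^2)/\sqrt k\le0$.
\end{lemma}

\begin{proof}
Otherwise we pass to a subsequence and decrease $T$ such that $L=\delta\sqrt k$ with a fixed $\delta>0$. We keep $t_j,w^*,t^*$ from the preceding proof. By (\ref{peak}), Theorem \ref{general}(1), and (C3), the mean of $r_{t^*}/\sigma$ is bounded away from $0$ and its second moment is bounded. Thus $r_{t^*}/\sigma$ does not tend to $0$ in probability.

Along any deterministic choice of times $t\le T$, we have $(G_t-w_t)/\sigma\to0$ in probability by (C3). Here $w_t/\sigma$ is centered normal with bounded variance, and $G_t/\sigma$ is normal. Hence $\E G_t/\sigma\to0$. This shows that $\sup_{t\le T}|\E G_t|/\sigma\to0$, and we may assume that $G$ is centered. Put $f(\xi):=\arctan((\xi-\E w^*)/\sigma)$. The symmetry of $G$, the bound $-u\le-w$, and the symmetry of $w$ give
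\begin{align*}
\E f(w^*+r_{t^*})&\le\E f\bigl(\max_ju_{t_j}\bigr)=\E f\bigl(\max_j(-u_{t_j})\bigr)+o(1)\\
&\le\E f\bigl(\max_j(-w_{t_j})\bigr)+o(1)=\E f(w^*)+o(1).
\end{align*}
By the Gaussian Poincar\'e inequality, $\Var w^*\le K\sigma^2$, so that $(w^*-\E w^*)/\sigma$ is tight. As $\arctan$ is strictly increasing and $r_{t^*}\ge0$, we get $r_{t^*}/\sigma\to0$ in probability, a contradiction.
\end{proof}

\section{The root system $A_{N-1}$}

In this section and the next, $N\ge2$, and $c,C>0$ denote absolute constants which may change from line to line. We write $\asymp$ for two-sided bounds with such constants. Let $z=(z_1>\ldots>z_N)$ consist of the zeros of the Hermite polynomial $H_N$ for the weight $e^{-\xi^2}$. Then $b(z)=0$; see Section 6.7 of \cite{S}. With $\one:=(1,\ldots,1)$ we choose
$$x:=z,\qquad v:=e_1-\one/N=\frac1N\sum_{j>1}(e_1-e_j),\qquad\sigma:=N^{-1/6},\qquad S:=S(z).$$
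Then $\varphi\equiv z$ and $\la v,Y_{t,k}\ra=Y_{t,k}^1-\overline Y_{t,k}$. As $\pm\one\in C_N$, Theorem \ref{convex} gives $\la\one,R_{t,k}\ra=0$ and thus $r_t=R^1_{t,k}\ge0$.

\begin{theorem}\label{main-A}
There are absolute constants $c,C,L_0>0$ with the following property. Let $N\ge2$, $k\ge1$, and $T>0$ with $L:=\ln(N^{1/3}T)\ge L_0$. Then the process (\ref{SDE-Y}) of type $A_{N-1}$ starting at $\sqrt k\cdot z$ satisfies
$$c\,\Theta(L)\le\inf_G\ \E\sup_{t\le T}\bigl|Y^1_{t,k}-\overline Y_{t,k}-G_t\bigr|\le\E\sup_{t\le T}|R^1_{t,k}|\le C\,\Theta(L)$$
with $\Theta$ from (\ref{Theta}).
\end{theorem}

For the proof we verify (C1)--(C4) uniformly in $N$. We begin with classical estimates for the gaps $\delta_l:=z_l-z_{l+1}$ and a consequence for $S$. For $f\in\mathbb R^N$ we write $\bar f_n:=(f_1+\ldots+f_n)/n$.

\begin{lemma}\label{zeros}
We have $\sqrt{2N+1}-z_1\asymp\sigma$ and $\delta_l\asymp\sigma\min(l,N-l)^{-1/3}$. In particular,
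\begin{equation}\label{gaps}
c\sigma(j-i)j^{-1/3}\le z_i-z_j\le C\sigma(j-i)^{2/3}\quad(i<j),\qquad S_{1,1}\le C\sigma^{-2}.
\end{equation}
Moreover, for $f\in\mathbb R^N$ and $n,j\in\{1,\ldots,N\}$,
\begin{equation}\label{chain}
|\bar f_n-\bar f_N|\le C\sigma n^{-1/3}\la f,Sf\ra^{1/2},\qquad|f_j-\bar f_N|\le C\sigma\la f,Sf\ra^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a:=\sqrt{2N+1}\asymp\sigma^{-3}$ and $d_l:=a-z_l$. The estimate $d_1\asymp\sigma$ is contained in Section 6.32 of \cite{S}. By symmetry we may assume $l\le N/2$. The function $e^{-\xi^2/2}H_N(\xi)$ solves $g''+(a^2-\xi^2)g=0$, and $ad_l\le a^2-\xi^2\le2ad_{l+1}$ on $[z_{l+1},z_l]$. Sturm's comparison theorem gives
$$\pi(2ad_{l+1})^{-1/2}\le\delta_l\le\pi(ad_l)^{-1/2}.$$
Hence $d_{l+1}\asymp d_l$ and $d_{l+1}^{3/2}-d_l^{3/2}\asymp\sigma^{3/2}$. This gives $d_l\asymp\sigma l^{2/3}$ and $\delta_l\asymp\sigma l^{-1/3}$, and (\ref{gaps}) follows by summation.

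Let $A\subset A'$ be intervals in $\{1,\ldots,N\}$ with $|A|=n$ and $|A'|\le2n$. By (\ref{gaps}), the squared difference of the means of $f$ over $A$ and $A'$ is at most
$$\frac1{n^2}\sum_{i,j\in A'}(f_i-f_j)^2\le C\sigma^2n^{-2/3}\sum_{i<j}\frac{(f_i-f_j)^2}{(z_i-z_j)^2}\le C\sigma^2n^{-2/3}\la f,Sf\ra.$$
Starting from $\{1,\ldots,n\}$ or $\{j\}$, we double the interval until we reach $\{1,\ldots,N\}$. Summing a geometric series gives (\ref{chain}).
\end{proof}

\begin{lemma}\label{C124}
Conditions (C1), (C2), and (C4) hold with $K$ and $c_*$ independent of $N$.
\end{lemma}

\begin{proof}
For each interior point $y$, the matrix $I-S(y)$ generates a symmetric Markov chain on $\{1,\ldots,N\}$. So, along any path, the solution of (\ref{adjoint}) has the form
\begin{equation}\label{markov}
p_s=e^{-(t-s)}(\pi_s-\one/N)\quad\text{with a probability vector }\pi_s.
\end{equation}
Along $\varphi\equiv z$ we have $e^{-(t-s)}\pi_s^1\ge e^{-(t-s)S_{1,1}}\ge3/4$ for $t-s\le c\sigma^2$, and then $p_{s,t}^1-p_{s,t}^2\ge1/2$. Together with Lemma \ref{chamber} this proves (C1). It also proves the second part of (C2), because $\Var(w_t-w_s)\ge\int_s^t\|p_{u,t}\|^2du$. The covariance matrix of $W_t$ is $\int_0^te^{-2sS}ds\le S^{-1}/2$, and $\la g,S^{-1}g\ra=\sup_f\la g,f\ra^2/\la f,Sf\ra$. Hence (\ref{chain}) gives
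\begin{equation}\label{variance}
\Var\la\pi-\one/N,W_t\ra\le C\sigma^2\quad\text{for all probability vectors }\pi.
\end{equation}
This completes (C2).

Now let $h,a,\epsilon>0$ be as in (C4), and write $c_a,C_a$ for positive constants which depend only on $a$. Put $y:=y(z+h)$, $U:=y-z$, and $\kappa_\alpha:=U_\alpha/z_\alpha$. As $b(z)=0$,
$$V(y)-V(z)=\frac{\|U\|^2}2+\sum_\alpha\bigl(\kappa_\alpha-\ln(1+\kappa_\alpha)\bigr).$$
By (\ref{energy}) this is at most $\epsilon^2/2\le1/(2a^2)$ at all times. Therefore
$$y_\alpha\le C_az_\alpha\qquad\text{and}\qquad\la U,SU\ra=\|U\|^2+\sum_\alpha\kappa_\alpha^2\le C_a\epsilon^2.$$
Moreover, (\ref{energy}) gives $\|U_t-U_s\|\le\epsilon\sqrt{t-s}$, and (\ref{rho}) gives $\la v,U_t\ra\ge w_t(h)\ge a\sigma\epsilon$. As $U_0=0$ and $\|v\|\le1$, we get $t\ge a^2\sigma^2$ and
$$\la v,U_s\ra\ge a\sigma\epsilon/2\qquad\text{for}\quad t-a^2\sigma^2/4\le s\le t.$$
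Fix such an $s$ and put $f:=U_s$. By (\ref{chain}) there is some $n\le\min(C_a,N)$ with $|\bar f_n-\bar f_N|\le a\sigma\epsilon/4$. Thus $f_1-f_j\ge a\sigma\epsilon/4$ for some $j\le n$. For $\alpha=e_1-e_j$ we have $v_\alpha=1$ and $z_\alpha,y_\alpha\le C_a\sigma$. Hence $\la v,F(z,y_s)\ra\ge c_a\epsilon^2/\sigma$ by (\ref{def-F}). By (C1) and (\ref{rho}),
$$\rho_t(h)\ge\tfrac12\min\bigl(a^2/4,1/K\bigr)\,\sigma^2\cdot c_a\epsilon^2/\sigma,$$
which is (C4).
\end{proof}

For (C3) we need the invariant distribution of $Y_{t,k}/\sqrt k$. This is the $\beta$-Hermite ensemble with density proportional to $e^{-2kV}$ on $C_N$; see \cite{RV}. Let $\zeta$ have this law. The first bound in the next lemma is essentially due to Ledoux and Rider \cite{LR}. Their summation by parts, which goes back to \cite{RRV}, is repeated below in the form needed for the second bound.

\begin{lemma}\label{static}
For $k\ge1$ and $q\ge1$,
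$$\|(\zeta_1-z_1)^+\|_q\le C\sigma(1+q/k)^{2/3}\qquad\text{and}\qquad\E\zeta_1-z_1\le C\sigma/k.$$
\end{lemma}

\begin{proof}
By \cite{DE1}, $\zeta$ can be realized as the spectrum of a symmetric tridiagonal matrix with independent entries. Its diagonal entries are $N(0,1/(2k))$-distributed, and its off-diagonal entries are $\chi_{2k(N-n)}/(2\sqrt k)$ for $n=1,\ldots,N-1$. Let $\Xi$ be this matrix minus its mean. By Lemma 9 of \cite{LR}, each entry $\xi$ of $\Xi$ satisfies $\E e^{s\xi}\le e^{s^2/(4k)}$ for $s\in\mathbb R$. Let $J$ be the Jacobi matrix with zero diagonal and off-diagonal entries $J_n:=\sqrt{(N-n)/2}$. Its spectrum is $z$. We have $\E\chi_{2k(N-n)}/(2\sqrt k)\le J_n$, and the largest eigenvalue is monotone in nonnegative off-diagonal entries. Hence
$$\zeta_1\le\lambda:=\lambda_{\max}(J+\Xi).$$

Put $J_0=J_N:=0$ and $f_n:=0$ for $n>N$, and consider
\begin{align*}
Q(f)&:=\la f,((\sqrt{2N}+\sigma)I-J)f\ra\\
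&=\sum_nJ_n(f_n-f_{n+1})^2+\sum_n(\sqrt{2N}-J_{n-1}-J_n)f_n^2+\sigma\|f\|^2.
\end{align*}
Here $\sqrt{2N}-J_{n-1}-J_n\ge n/\sqrt{8N}$, and $J_n\ge\sqrt N/2$ for $1\le n\le N/2$. For $n>N/2$ the second sum controls the differences. Thus
\begin{equation}\label{coercive}
Q(f)\ge c\sqrt N\sum_n(f_n-f_{n+1})^2+\frac c{\sqrt N}\sum_nnf_n^2+\sigma\|f\|^2 .
\end{equation}
As $\sqrt N=\sigma^{-3}$, this implies
\begin{equation}\label{sobolev}
\max_nf_n^2\le2\|f\|\Bigl(\sum_n(f_n-f_{n+1})^2\Bigr)^{1/2}\le C\sigma Q(f).
\end{equation}

We claim that for each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that for all $\mu\ge1$, with probability at least $1-C_\epsilon e^{-c_\epsilon k\mu}$,
\begin{equation}\label{form}
|\la f,\Xi f\ra|\le\epsilon\bigl(Q(f)+\sigma\mu^{2/3}\|f\|^2\bigr)\qquad\text{for all }f.
\end{equation}
For $\mu\ge N$ we have $\sigma\mu^{2/3}\ge\sqrt\mu$, and the claim follows from $\PP(\|\Xi\|>\epsilon\sqrt\mu)\le4Ne^{-\epsilon^2k\mu/9}$.

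For $\mu\le N$ put $m:=\lceil(N/\mu)^{1/3}\rceil$ and $A_j:=\{(j-1)m+1,\ldots,jm\}$ for $j\ge1$. It suffices to bound $\sum_n\xi_ng_n$, where either $\xi_n=\Xi_{n,n}$ and $g_n=f_n^2$, or $\xi_n=\Xi_{n,n+1}$ and $g_n=f_nf_{n+1}$. These sequences are extended by zeros. With $a_n:=|f_n|+|f_{n+1}|+|f_{n+2}|$ and $d_n:=|f_n-f_{n+1}|+|f_{n+1}-f_{n+2}|$ we have $|g_n|\le a_n^2$ and $|g_n-g_{n+1}|\le a_nd_n$. Let $M_j$ be the largest modulus of a sum of the $\xi_n$ over a subinterval of $A_j$. Summation by parts, starting from an index where $|g_n|$ is minimal on $A_j$, gives
$$\Bigl|\sum_{n\in A_j}\xi_ng_n\Bigr|\le M_j\sum_{n\in A_j}\Bigl(\frac{a_n^2}m+a_nd_n\Bigr).$$
By Doob's inequality, $\PP(M_j>s)\le2e^{-ks^2/(4m)}$. So, for $\eta>0$, with probability at least $1-C_\eta e^{-\eta^2k\mu/4}$ we have $M_j\le\eta\sqrt{m(j+\mu)}$ for all $j$. For $n\in A_j$, the number $\nu_n:=n+2m\mu$ satisfies $m(j+\mu)\le\nu_n$ and $m^2\nu_n\ge N$. On this event, (\ref{coercive}) therefore yields
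$$\Bigl|\sum_n\xi_ng_n\Bigr|\le\eta\sum_n\Bigl(\frac{2\nu_na_n^2}{\sqrt N}+\sqrt Nd_n^2\Bigr)\le C\eta\Bigl(Q(f)+\frac{m\mu}{\sqrt N}\|f\|^2\Bigr).$$
As $m\mu/\sqrt N\le2\sigma\mu^{2/3}$, the claim follows.

For $\epsilon=1$, (\ref{form}) implies $\lambda\le\sqrt{2N}+\sigma+\sigma\mu^{2/3}\le z_1+C\sigma\mu^{2/3}$. Integration over $\mu$ gives
\begin{equation}\label{lambda-q}
\|(\lambda-z_1)^+\|_q\le C\sigma(1+q/k)^{2/3},
\end{equation}
which proves the first bound.

For the second bound let $\psi$ be a unit vector with $J\psi=z_1\psi$, and put $\xi_0:=\la\psi,\Xi\psi\ra$. By Lemma \ref{zeros}, $Q(\psi)\le C\sigma$ and $z_1-z_2\ge c\sigma$. Hence there is an absolute $c_2>0$ with
$$z_1\|g\|^2-\la g,Jg\ra\ge2c_2Q(g)\qquad\text{for }g\perp\psi.$$
Let $\Omega$ be the event (\ref{form}) for $\mu=1$. If the absolute constant $\epsilon$ is small enough, then $|\la g,\Xi g\ra|+|\xi_0|\,\|g\|^2\le c_2Q(g)$ on $\Omega$. Let $\Gamma$ be the inverse of the matrix of $Q$. For a unit vector $f=a\psi+g$ with $g\perp\psi$, we obtain on $\Omega$ that
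$$\la f,(J+\Xi)f\ra-z_1-\xi_0\le-c_2Q(g)+2|\la g,\Xi\psi\ra|\le\frac1{c_2}\la\Xi\psi,\Gamma\,\Xi\psi\ra.$$
By (\ref{sobolev}), $\Gamma_{n,n}\le C\sigma$ and $\psi_n^2\le C\sigma^2$ for all $n$. The entries of $\Xi$ on and above the diagonal are independent and centered with variances at most $1/(2k)$. Therefore $\E\la\Xi\psi,\Gamma\,\Xi\psi\ra\le C\sigma/k$, $\E\xi_0=0$, and $\|\xi_0\|_2\le C\sigma$. With (\ref{lambda-q}) we conclude that
$$\E\lambda-z_1\le C\sigma/k+\PP(\Omega^c)^{1/2}\bigl(\|(\lambda-z_1)^+\|_2+\|\xi_0\|_2\bigr)\le C\sigma/k+C\sigma e^{-ck}\le C\sigma/k.\qedhere$$
\end{proof}

\begin{lemma}\label{moments}
For $t\ge0$, $k\ge1$, and $q\ge1$ we have $\|R^1_{t,k}\|_q\le C\,\Theta(q)$. In particular, (C3) holds with an absolute constant.
\end{lemma}

\begin{proof}
Take $\zeta$ independent of $B$, and put $y:=y(z+B/\sqrt k)$ and $y':=y(\zeta+B/\sqrt k)$. Then $y'_t$ has the law of $\zeta$. We apply (\ref{support}) with $\omega\equiv z$ and with any $g\in C_N$ in place of $v$, and take expectations. This gives $\la g,\E\zeta-z\ra\ge\la e^{-tS}g,\E\zeta-z\ra$. Letting $t\to\infty$, we get $\la g,\E\zeta-z\ra\ge0$ for all $g\in C_N$.

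Next we apply (\ref{support}) with $\omega=z+B/\sqrt k$ and with $e_1$ in place of $v$. This gives $\la e_1,y_t'-y_t\ra\ge\la p_0,\zeta-z\ra$, where $p_0\in C_N$ depends only on $B$. Hence
$$\la e_1,y_t\ra\le\E\bigl(\la e_1,y'_t\ra\,\big|\,B\bigr).$$
Now $r_t=\sqrt k(\la e_1,y_t\ra-z_1)-W_t^1$, and $\Var W_t^1\le C\sigma^2$ by (\ref{variance}) and $\Var\la\one/N,W_t\ra\le1/N$. Lemma \ref{static} and Jensen's inequality yield
$$\E r_t\le C\sigma/\sqrt k\qquad\text{and}\qquad\|r_t\|_\ell\le C\sigma k^{-1/6}\ell^{2/3}\quad(\ell\ge k).$$
We use (\ref{tail1}) for $\ell\le k$, Markov's inequality for $k\le\ell\le kN$, and (\ref{tail2}) for $\ell\ge kN$. In all cases,
$$\PP\bigl(r_t>C\,\Theta(\ell)\bigr)\le e^{-\ell/5}\qquad(\ell\ge1).$$
As $\Theta(\ell)\le\max(1,\ell/q)\,\Theta(q)$, integration gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-A}]
The middle inequality is obtained with $G_t=\sqrt kz_1+w_t$. The upper bound follows from Theorem \ref{general}(1) and Lemma \ref{moments}. By Theorem \ref{general}(3), it remains to find an absolute $M$ such that $\Delta\ge c\,\Theta(L)$ for $L\ge Mk$. In this range,
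\begin{equation}\label{Theta-large}
\Theta(L)=\sigma\sqrt L\cdot\min(L/k,N)^{1/6}.
\end{equation}

We use (\ref{support}) at a path which pulls out the top particle. Let $\epsilon\in\,]0,1]$ be an absolute constant to be fixed below, assume $M\ge1/\epsilon$, and put
$$\mu:=\epsilon L/k\ge1,\qquad d:=\min(\sigma\mu^{2/3},\mu^{1/2}),\qquad\theta:=\min(\sigma^2\mu^{1/3},1).$$
Then $d^2/\theta=\mu$ and $\theta d\sqrt N\le\mu$. Let $h$ be the Cameron-Martin path on $[0,\theta]$ with $y_s:=y_s(z+h)=z+(sd/\theta)e_1$. Expanding the square gives the classical identity
\begin{equation}\label{calogero}
\|b(y)\|^2=\|y\|^2+2\sum_\alpha y_\alpha^{-2}-N(N-1).
\end{equation}
As $b(z)=0$, and as no distance $y_\alpha$ decreases along our path, $\|b(y_s)\|^2\le2z_1d+d^2$. Moreover, $z_1\le\sqrt{2N}$ by (\ref{coercive}). Hence
$$|h|^2\le2d^2/\theta+2\theta(2z_1d+d^2)\le10\mu.$$

Put $t_j:=j\theta$ and $n:=\lfloor T/\theta\rfloor$. As $\sigma^2\le\theta\le\sigma^2L^{1/3}$, we have $L/2\le\ln n\le L$ if $M$ is large. For $j=1,\ldots,n$ we apply (\ref{support}) on $[0,t_j]$ with $\omega_s=z+h_{(s-t_{j-1})^+}$ and $\omega'=z+B/\sqrt k$. Let $g$ solve (\ref{adjoint}) along $(y_s)_{s\in[0,\theta]}$. Then $p_s=g_{s-t_{j-1}}$ for $s\ge t_{j-1}$, and $p_s=e^{-(t_{j-1}-s)S}g_0$ for $s\le t_{j-1}$. With $\gamma^2:=\int_0^\theta\|g_s\|^2ds$ and $\la v,e_1\ra\ge1/2$, we obtain
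$$u_{t_j}\ge\frac{\sqrt k\,d}2+\xi_j-\gamma\sqrt{10\epsilon L}+\la g_0,W_{t_{j-1}}\ra,\qquad\xi_j:=\int_{t_{j-1}}^{t_j}\la g_{s-t_{j-1}},dB_s\ra.$$
The $\xi_j$ are independent and $N(0,\gamma^2)$-distributed. So $\E\max_j\xi_j\ge c_0\gamma\sqrt L$ with an absolute $c_0>0$, and we fix $\epsilon:=\min(1,c_0^2/10)$. By (\ref{markov}) and (\ref{variance}), both $\E\max_j|\la g_0,W_{t_{j-1}}\ra|$ and $\E\max_j|w_{t_j}|$ are at most $C\sigma\sqrt L$. As $u\ge w$, Theorem \ref{general}(2) gives
$$4\Delta\ge\frac{\sqrt k\,d}2-C\sigma\sqrt L=\frac{\Theta(\epsilon L)}2-C\sigma\sqrt L\ge\frac\epsilon2\,\Theta(L)-C\sigma\sqrt L.$$
By (\ref{Theta-large}) there is an absolute $N_0$ such that this is at least $\epsilon\,\Theta(L)/4$ for $N\ge N_0$ and $M\ge N_0$.

For $N<N_0$ we use Theorem \ref{general}(4) with $\la v,z\ra=z_1\le\sqrt{2N_0}$. After enlarging $M$, it gives $\Delta\ge c\sqrt L\ge c\,\Theta(L)$ for $L\ge Mk$. This completes the proof.
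\end{proof}

\begin{corollary}\label{threshold}
Consider the processes of Theorem \ref{main-A} along a sequence of parameters $(N,k,T)$ with $k\to\infty$ and with $T$ bounded away from $0$. Then the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $\ln(NT)=o(\sqrt k)$.
\item[\rm(2)] $N^{1/6}\sup_{t\le T}|Y^1_{t,k}-\sqrt kz_1-W_t^1|\to0$ in probability.
\item[\rm(3)] There are Gaussian processes $G$ and couplings such that, in probability, $N^{1/6}\sup_{t\le T}|Y^1_{t,k}-\overline Y_{t,k}-G_t|\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main-A} for the horizon $\max(T,e^{L_0})$ shows that (1) implies (2). Clearly (2) implies (3). As $\ln(N^{1/3}T)\ge\frac13\ln(NT)-O(1)$, Lemma \ref{in-prob} shows that (3) implies (1).
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(1)] By Lemma \ref{moments}, $N^{1/6}\,\E|R^1_{t,k}|\le C/\sqrt k$ for each single $t$. The condition $k/(\ln N)^2\to\infty$ for a fixed interval arises because such an interval contains about $N^{1/3}$ relaxation times of the top particle.
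\item[\rm(2)] The transformation between (\ref{SDE-X}) and (\ref{SDE-Y}) is linear and deterministic. Together with Brownian scaling, this shows that the same condition governs the Bessel processes $X$ with start in $\sqrt k\cdot az$, $a>0$ fixed, on any fixed time interval.
\end{enumerate}
\end{remark}

\section{Further estimates for the case A}

We keep the setting of Section 3 and show that, on long time intervals, the error of all $N$ particles together has the same order as that of the top particle.

\begin{theorem}\label{vector-A}
In the setting of Theorem \ref{main-A}, with $\mathbb R^N$-valued Gaussian processes $G$ and absolute constants $c,C>0$,
$$c\,\Theta(L)\le\inf_G\ \E\sup_{t\le T}\|Y_{t,k}-G_t\|\le\E\sup_{t\le T}\|R_{t,k}\|\le C\,\Theta(L+N^2).$$
In particular, both middle terms have the order $\Theta(L)$ if $L\ge\max(L_0,N^2)$.
\end{theorem}

The proof uses a deterministic inequality on the whole chamber.

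\begin{lemma}\label{force}
For all interior points $y$ of $C_N$,
$$\|F(z,y)\|\le C\sigma\|b(y)\|^2\qquad\text{and}\qquad\|S^{-1}F(z,y)\|\le C\sigma^3\|b(y)\|^2.$$
\end{lemma}

\begin{proof}
Put $\kappa_\alpha:=y_\alpha/z_\alpha-1$, and write $\kappa_l$ for $\alpha=e_l-e_{l+1}$. The function $\|b\|^2$ and its gradient vanish at $z$. So (\ref{calogero}) becomes
\begin{equation}\label{calogero2}
\|b(y)\|^2=\|y-z\|^2+2\sum_\alpha\frac{\kappa_\alpha^2(3+2\kappa_\alpha)}{z_\alpha^2(1+\kappa_\alpha)^2}\ \ge\ 4\sum_{l<N}\frac{g(\kappa_l)}{\delta_l^2}
\end{equation}
with the convex function $g(\kappa):=\kappa^2/(1+\kappa)$ on $]-1,\infty[$. Comparing the terms of second order in the equality, we recover the identity $\|Sf\|^2=\|f\|^2+6\sum_\alpha f_\alpha^2/z_\alpha^4$; cf.~\cite{ABCOP}. By Lemma \ref{zeros}, $\sum_l\delta_l^4\le C\sigma^4$. Hence $\osc f:=\max_{i,j}|f_i-f_j|$ satisfies
\begin{equation}\label{osc}
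\osc f\le2\|f\|,\qquad\osc f\le\Bigl(\sum_l\delta_l^4\Bigr)^{1/2}\Bigl(\sum_l\frac{(f_l-f_{l+1})^2}{\delta_l^4}\Bigr)^{1/2}\le C\sigma^2\|Sf\|.
\end{equation}

We have $F(z,y)=\sum_\alpha g(\kappa_\alpha)\alpha/z_\alpha$. For $\alpha=e_i-e_j$, the number $\kappa_\alpha$ is the convex combination $\sum_{i\le l<j}(\delta_l/z_\alpha)\kappa_l$. Jensen's inequality gives
$$|\la f,F(z,y)\ra|\le\osc f\cdot\sum_{l<N}\frac{g(\kappa_l)}{\delta_l^2}\,\Sigma_l,\qquad\Sigma_l:=\delta_l^3\sum_{i\le l<j}\frac1{(z_i-z_j)^2}.$$
To bound $\Sigma_l$ we may assume $l\le N/2$ by symmetry. There are at most $\min(n,l)$ pairs $i\le l<j$ with $j-i=n$. So Lemma \ref{zeros} gives
$$\Sigma_l\le\frac{C\sigma}l\sum_{n\ge1}\min(n,l)\frac{(l+n)^{2/3}}{n^2}\le C\sigma\,l^{-1/3}\ln(2l)\le C\sigma.$$
By (\ref{calogero2}), $|\la f,F(z,y)\ra|\le C\sigma\osc f\cdot\|b(y)\|^2$. Both claims now follow from (\ref{osc}).
\end{proof}

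\begin{proof}[Proof of Theorem \ref{vector-A}]
The lower bound follows from Theorem \ref{main-A} and $\|v\|\le1$. For the upper bound write $y_t:=Y_{t,k}/\sqrt k$, $R_t:=R_{t,k}$, $\beta_t:=\sqrt k\,b(y_t)$, $F_t:=\sqrt kF(z,y_t)$, and
$$Z_t:=\int_0^te^{-(t-s)/2}\bigl(\|\beta_s\|^2+\|SW_s\|^2\bigr)ds.$$
We first show that
\begin{equation}\label{pathwise}
\|R_t\|\le C\,\Theta(Z_t)\qquad(t\ge0).
\end{equation}
We have $\dot R=-SR+F=\beta+SW$, and thus $R_t=\int_0^te^{-(t-s)S}F_s\,ds$. Lemma \ref{force} and $S\ge I$ give $\|R_t\|\le C\sigma Z_t/\sqrt k$. This is (\ref{pathwise}) for $Z_t\le k$.

Let $\theta\in\,]0,1]$, extend $R$ and $F$ by $0$ to negative times, and put $\bar R:=\theta^{-1}\int_{t-\theta}^tR_s\,ds$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{hoelder}
\|R_t-R_s\|\le C\sqrt{\theta Z_t}\qquad(t-\theta\le s\le t).
\end{equation}
As $\nabla^2V\ge I$, we have $\|R_s\|\le\|\beta_s\|+\|SW_s\|$. For $\theta=1$ this gives $\|\bar R\|\le C\sqrt{Z_t}$ and hence $\|R_t\|\le C\sqrt{Z_t}$. This is (\ref{pathwise}) for $Z_t\ge kN$.

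For the remaining range let $\Pi$ be the spectral projection of $S$ for $[1,1/\theta]$. Then $\|\Pi F_s\|\le\theta^{-1}\|S^{-1}F_s\|$, and Lemma \ref{force} gives $\|\Pi R_t\|\le C\sigma^3Z_t/(\theta\sqrt k)$. Moreover, $\|(I-\Pi)S^{-1}\|\le\theta$ and
$$\theta\bar R=\int_{t-\theta}^tS^{-1}F_s\,ds-S^{-1}(R_t-R_{t-\theta}).$$
We apply $I-\Pi$ to this equation and use Lemma \ref{force} and (\ref{hoelder}). Altogether,
$$\|R_t\|\le C\sqrt{\theta Z_t}+\frac{C\sigma^3Z_t}{\theta\sqrt k}.$$
For $k\le Z_t\le kN$, the choice $\theta=\sigma^2(Z_t/k)^{1/3}$ completes the proof of (\ref{pathwise}).

We next estimate $Z_t$. The process $\mathcal V_t:=k(V(y_t)-V(z))$ satisfies $\mathcal V_0=0$ and, as $\nabla^2V\ge I$, also $0\le\mathcal V_t\le\|\beta_t\|^2/2$. By (\ref{calogero}), $\operatorname{tr}S(y)=N+2\sum_\alpha y_\alpha^{-2}\le N^2+\|b(y)\|^2$. So It\^o's formula and $k\ge1$ give
$$d\mathcal V_t\le-\la\beta_t,dB_t\ra-\tfrac12\|\beta_t\|^2dt+\tfrac12N^2dt.$$
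For $Z'_t:=\int_0^te^{-(t-s)/2}\|\beta_s\|^2ds$, integration of $d(e^{s/2}\mathcal V_s)$ yields
$$\tfrac14Z'_t\le N^2+\mathcal M,\qquad\mathcal M:=-\int_0^te^{-(t-s)/2}\la\beta_s,dB_s\ra.$$
The quadratic variation of this integral is at most $Z_t'$, so that $\E\exp(\mathcal M/4-Z'_t/32)\le1$. Hence $\PP(Z_t'>8N^2+32\ell)\le e^{-\ell}$ for $\ell\ge0$. The same argument applies to $\la W_t,SW_t\ra/2$ and $-SW_t$ in place of $\mathcal V_t$ and $\beta_t$, since $\operatorname{tr}S\le N^2$. Thus
$$\PP(Z_t>16N^2+64\ell)\le2e^{-\ell}.$$
As $Z_s\le e^{1/2}Z_{\lceil s\rceil}$, a union bound over the integer times gives $\E\sup_{t\le T}Z_t\le C(N^2+L)$. The function $\Theta$ is increasing and concave with $\Theta(0)=0$. So (\ref{pathwise}) and Jensen's inequality finish the proof.
\end{proof}

\begin{remark}
For $L$ much smaller than $N^2$, the two bounds in Theorem \ref{vector-A} do not match. We do not determine the order of the error of the whole vector in this range.
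\end{remark}

\section{Extensions to arbitrary root systems and starting points}

We finally fix a reduced root system, weights $m_\alpha\ge1$, and a point $x$ in the interior of $C_N$. This includes the root systems $A_{N-1}$, $B_N$ with $\nu>0$, and $D_N$ of \cite{VW}. In this section all constants may depend on these data, but not on $k$ or $T$.

\begin{theorem}\label{fixed}
There are $c,C,T_0>0$ such that for $k\ge1$, $T\ge T_0$, and $L:=\ln T$,
$$c\min\Bigl\{\frac L{\sqrt k},\sqrt L\Bigr\}\le\inf_G\ \E\sup_{t\le T}\|Y_{t,k}-G_t\|\le\E\sup_{t\le T}\|R_{t,k}\|\le C\min\Bigl\{\frac L{\sqrt k},\sqrt L\Bigr\}.$$
Moreover, let $k\to\infty$ and $T=T_k\ge1$. If $\ln T=o(\sqrt k)$, then $\sup_{t\le T}\|R_{t,k}\|\to0$ in probability. Otherwise there are no Gaussian processes $G$ and couplings with $\sup_{t\le T}\|Y_{t,k}-G_t\|\to0$ in probability.
\end{theorem}

\begin{proof}
Let $z$ be the minimizer of $V$, and take $v:=z$ and $\sigma:=1$. Then $v$ is an interior point of $C_N$, and $v=H(z)$ is a positive combination of the positive roots. Both $z$ and the path $\varphi$ lie in the compact set $\{V\le V(x)\}$. Hence $\|p_{s,t}-v\|\le C(t-s)$. This and Lemma \ref{chamber} give (C1) and (C2).

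There is some $\delta>0$ such that $C_N$ contains the balls of radius $\delta$ around $z$ and around all $\varphi_t$. Theorem \ref{convex} thus implies
\begin{equation}\label{norm}
\delta\|R_{t,k}\|\le r_t\le\|z\|\,\|R_{t,k}\|,\qquad\delta\|R_{t,k}\|\le\la\varphi_t,R_{t,k}\ra.
\end{equation}
As $\la y,H(y)\ra=\sum_\alpha m_\alpha$ is constant, It\^o's formula gives
$$2\sqrt k\,\E\la\varphi_t,R_{t,k}\ra\le\E\|Y_{t,k}\|^2-k\|\varphi_t\|^2=\frac N2(1-e^{-2t}).$$
Hence $\E r_t\le C/\sqrt k$ for all $t\ge0$ and $k\ge1$. Integrating the tail bounds of Lemma \ref{tails}, we get
\begin{equation}\label{moments-fixed}
\|r_t\|_q\le C\min\{q/\sqrt k,\sqrt q\}\qquad(q\ge1),
\end{equation}
and in particular (C3).

Let $h,a,\epsilon>0$ be as in (C4), and put $y:=y(x+h)$ and $U:=y-\varphi$. By (\ref{energy}), $y$ and $\varphi$ stay in the convex compact set $\{V\le V(x)+1/(2a^2)\}$, on which $b$ is Lipschitz continuous. From $\nabla^2V\ge I$ we get
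$$\frac d{ds}\|U_s\|^2\le-2\|U_s\|^2+2\|U_s\|\,\|\dot h_s\|\le\|\dot h_s\|^2.$$
Thus $\|U_s\|\le\epsilon$ and $\|\dot U_s\|\le C_a\epsilon+\|\dot h_s\|$. As $U_0=0$ and $\la v,U_t\ra\ge a\epsilon$, there is some $c_a\in\,]0,1/K]$ with $t\ge c_a$ and $\la v,U_s\ra\ge a\epsilon/2$ for $s\in[t-c_a,t]$. Since $v=H(z)$, for each such $s$ some positive root satisfies $\la\alpha,U_s\ra\ge ca\epsilon$. Hence $\la v,F(\varphi_s,y_s)\ra\ge c_a'\epsilon^2$, and (C4) follows from (C1) and (\ref{rho}).

The upper bound now follows from Theorem \ref{general}(1), (\ref{norm}), and (\ref{moments-fixed}). By Theorem \ref{general}(4) there is some $M$ with $\Delta\ge c\sqrt L$ for $L\ge Mk$, and Theorem \ref{general}(3) covers $L_0\le L\le Mk$. This proves the lower bound. The statements on convergence in probability follow from the upper bound and Lemma \ref{in-prob}.
\end{proof}

\begin{remark}
For the Bessel processes (\ref{SDE-X}), the error of the approximation in \cite{VW} at time $s=(e^{2t}-1)/2$ is $\sqrt{1+2s}\,R_{t,k}$. Relative to the diffusive scale $\sqrt{1+2s}$, their functional central limit theorem therefore holds in probability, uniformly on intervals $[0,T_k']$ with $T'_k\to\infty$, if and only if
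$$\ln\ln T_k'=o(\sqrt k).$$
No other Gaussian approximation has a longer range.
\end{remark}

\begin{thebibliography}{ABCOP}

\bibitem[ABCOP]{ABCOP} S. Ahmed, M. Bruschi, F. Calogero, M.A. Olshanetsky, A.M. Perelomov, Properties of the zeros of the classical polynomials and of the Bessel functions. \textit{Nuovo Cimento B} 49 (1979), 173--199.

\bibitem[AHV]{AHV} S. Andraus, K. Hermann, M. Voit, Limit theorems and soft edge of freezing random matrix models via dual orthogonal polynomials. \textit{J. Math. Phys.} 62 (2021), 083303.

\bibitem[AKM]{AKM} S. Andraus, M. Katori, S. Miyashita, Interacting particles on the line and Dunkl intertwining operator of type $A$: Application to the freezing regime. \textit{J. Phys. A: Math. Theor.} 45 (2012), 395201.

\bibitem[AV1]{AV1} S. Andraus, M. Voit, Limit theorems for multivariate Bessel processes in the freezing regime. \textit{Stoch. Proc. Appl.} 129 (2019), 4771--4790.

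\bibitem[AV2]{AV2} S. Andraus, M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime II: The covariance matrices. \textit{J. Approx. Theory} 246 (2019), 65--84.

\bibitem[BX]{BX} Z. Bao, R. Xu, Secular dynamics and the LFL for $\beta$ corner process. Preprint 2026, arXiv:2611.15096.

\bibitem[Ba]{Ba} P. B\'artfai, Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \textit{Studia Sci. Math. Hungar.} 1 (1966), 161--168.

\bibitem[BB]{BB} R. Basu, S. Bhattacharjee, Limit theorems for extrema of Airy processes. arXiv:2406.11826.

\bibitem[Bo]{Bo} C. Borell, The Brunn-Minkowski inequality in Gauss space. \textit{Invent. Math.} 30 (1975), 207--216.

\bibitem[CGY]{CGY} O. Chybiryakov, L. Gallardo, M. Yor, Dunkl processes and their radial parts relative to a root system. In: P. Graczyk et al. (eds.), Harmonic and stochastic analysis of Dunkl processes. Hermann, Paris, 2008.

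\bibitem[DE1]{DE1} I. Dumitriu, A. Edelman, Matrix models for beta ensembles. \textit{J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem[DE2]{DE2} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics. \textit{Ann. Inst. Henri Poincar\'e (B)} 41 (2005), 1083--1099.

\bibitem[GK]{GK} V. Gorin, V. Kleptsyn, Universal objects of the infinite beta random matrix theory. \textit{J. Eur. Math. Soc.} 26 (2024), 3429--3496.

\bibitem[LS]{LS} H.J. Landau, L.A. Shepp, On the supremum of a Gaussian process. \textit{Sankhy\=a A} 32 (1970), 369--378.

\bibitem[LR]{LR} M. Ledoux, B. Rider, Small deviations for beta ensembles. \textit{Electron. J. Probab.} 15 (2010), 1319--1343; arXiv:0912.5040.

\bibitem[LT]{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces. Springer, Berlin, 1991.

\bibitem[NTW]{NTW} F. Nakano, K.D. Trinh, Z. Wang, Beta ensembles in the freezing regime and finite free convolutions. Preprint 2026, arXiv:2603.01356.

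\bibitem[PZ]{PZ} E. Paquette, O. Zeitouni, Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. \textit{Ann. Probab.} 45 (2017), 4112--4166.

\bibitem[P]{P} A. Prodhomme, Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.

\bibitem[RRV]{RRV} J. Ram\'irez, B. Rider, B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion. \textit{J. Amer. Math. Soc.} 24 (2011), 919--944.

\bibitem[RV]{RV} M. R\"osler, M. Voit, Markov processes related with Dunkl operators. \textit{Adv. Appl. Math.} 21 (1998), 575--643.

\bibitem[S]{S} G. Szeg\H{o}, Orthogonal Polynomials. Amer. Math. Soc., Providence, 1939.

\bibitem[T]{T} L.-C. Tsai, Infinite dimensional stochastic differential equations for Dyson's model. \textit{Probab. Theory Rel. Fields} 166 (2016), 801--850.

\bibitem[V]{V} M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime. \textit{J. Approx. Theory} 239 (2019), 210--231.

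\bibitem[VW]{VW} M. Voit, J.H.C. Woerner, Functional central limit theorems for multivariate Bessel processes in the freezing regime. arXiv:1901.08390.

\bibitem[W]{W} X. Wu, Applications of optimal transport to Dyson Brownian motions and beyond. arXiv:2412.17389.

\end{thebibliography}
\end{document}
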